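# GoldSkip: Local Gradient Steps Accelerate Communication, Even Without Convexity or Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

We introduce GoldSkip, a method for finding $(\delta,\varepsilon)$-Goldstein stationary points of $f+\psi$, where $f$ is merely Lipschitz and $\psi$ is convex with an expensive proximity operator. Existing dimension-free methods use $\mathcal O(\delta^{-1}\varepsilon^{-3})$ stochastic gradients and evaluate the prox after each one. GoldSkip keeps this optimal gradient count but evaluates the prox only $\mathcal O(\delta^{-1}\varepsilon^{-3/2})$ times. We prove a matching lower bound for all randomized algorithms, valid for any budget of exact gradients.

In federated learning, GoldSkip becomes local momentum SGD with control variates. It finds a client-wise Goldstein stationary point in the optimal $\Theta(\delta^{-1}\varepsilon^{-3/2})$ communication rounds, with no similarity assumption. Unlike in the strongly convex case, momentum and minibatching cannot reproduce this gain: every method without local steps needs $\Omega(\delta^{-1}\varepsilon^{-2})$ rounds.

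## 1 Introduction

Consider the composite problem
$$\min_{x\in\mathbb R^d} f(x)+\psi(x),\tag{1}$$
in which $\psi$ is proper, closed and convex, and $f$ is only assumed to be Lipschitz. The motivating example is the regularized or distributed training of ReLU networks, whose losses are neither convex nor smooth.

### 1.1 Goldstein stationarity

Points with a small subgradient cannot be found efficiently in this generality (Zhang et al., 2020; Kornowski & Shamir, 2022). The accepted substitute uses the subdifferential of Goldstein (1977),
$$\partial_\delta f(x):=\operatorname{conv}\bigcup_{\|w-x\|\le\delta}\partial f(w),$$
where $\partial f$ is the Clarke subdifferential. We call $x$ a *$(\delta,\varepsilon)$-stationary point* of (1) if
$$\operatorname{dist}\bigl(0,\ \partial_\delta f(x)+\partial\psi(x)\bigr)\le\varepsilon.\tag{2}$$
Since the prox is nonexpansive, (2) provides $g\in\partial_\delta f(x)$ with $\|x-\operatorname{prox}_{\gamma\psi}(x-\gamma g)\|\le\gamma\varepsilon$ for every $\gamma>0$. It therefore implies the gradient-mapping criterion used in earlier work (Liu et al., 2024).

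For $\psi=0$, the online-to-nonconvex conversion of Cutkosky et al. (2023) needs $\mathcal O(\delta^{-1}\varepsilon^{-3})$ stochastic gradients, and they showed this to be optimal. Li et al. (2026) obtained the same rate for composite problems.

### 1.2 Expensive proximity operators

The composite method solves a proximal subproblem after every gradient. If the prox is a projection onto a polytope or a spectral decomposition, these subproblems can dominate the cost.

For convex $f$, most of them can be avoided. When $f$ is smooth and strongly convex with condition number $\kappa$, ProxSkip (Mishchenko et al., 2022) takes $\tilde{\mathcal O}(\kappa)$ gradient steps and $\tilde{\mathcal O}(\sqrt\kappa)$ prox steps. When $f$ is convex and Lipschitz, sliding methods take $\mathcal O(\varepsilon^{-2})$ subgradient steps and $\mathcal O(\varepsilon^{-1})$ projections or communications (Lan et al., 2020; Thekumparampil et al., 2020).

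These arguments rest on convexity. Smoothing $f$ first does not remove the obstacle, because any efficient black-box smoothing of nonconvex Lipschitz functions has a dimension-dependent smoothness constant (Kornowski & Shamir, 2022).

### 1.3 Federated learning

Suppose that $n$ clients minimize $\frac1n\sum_i f_i$. Giving each client a copy of the model turns this into (1), with $\psi$ the indicator of $x_1=\dots=x_n$. A prox evaluation is then a communication round, and the gradient steps between two evaluations are *local steps*.

ProxSkip showed that local steps accelerate communication on heterogeneous data. Its $\sqrt\kappa$ rate, however, is also attained by accelerated gradient descent, which takes no local steps. For smooth nonconvex losses, the known lower bounds leave no room for a gain unless the clients are similar (Patel et al., 2022). For nonsmooth nonconvex losses, the distributed online-to-nonconvex method communicates after every gradient (Sahinoglu & Shahrampour, 2024).

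This leaves a basic question. Can local steps save communication when the losses are nonconvex, nonsmooth and unrelated, and can they save more than any method without them?

**Table 1.** Cost of $(\delta,\varepsilon)$-stationarity for Lipschitz $f$. The Lipschitz constant and the initial gap are suppressed.

| method | # gradients | # prox evaluations |
|---|---|---|
| randomized smoothing with minibatch proximal SGD (Ghadimi et al., 2016) | $\sqrt d\,\delta^{-1}\varepsilon^{-4}$ | $\sqrt d\,\delta^{-1}\varepsilon^{-2}$ |
| composite online-to-nonconvex conversion (Li et al., 2026) | $\delta^{-1}\varepsilon^{-3}$ | $\delta^{-1}\varepsilon^{-3}$ |
| **GoldSkip** (Corollary 3.6) | $\delta^{-1}\varepsilon^{-3}$ | $\delta^{-1}\varepsilon^{-3/2}$ |
| **lower bound, all methods** (Theorem 5.1) | any | $\delta^{-1}\varepsilon^{-3/2}$ |
| **lower bound, one minibatch per prox** (Theorem 5.1) | any | $\delta^{-1}\varepsilon^{-2}$ |

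## 2 Contributions

### 2.1 GoldSkip: optimal prox complexity for Lipschitz problems

Let $G$ be the Lipschitz constant of $f$ and $\Delta$ the initial optimality gap. Our main result is that the dimension-free prox complexity of (2) is
$$\Theta\Bigl(\frac{\sqrt G\,\Delta}{\delta\,\varepsilon^{3/2}}\Bigr).$$
GoldSkip (Algorithm 1) attains it with $\mathcal O(G^2\Delta/(\delta\varepsilon^3))$ stochastic gradients, so skipping does not change the order of the gradient work.

**The control variate as a forecast.** As in ProxSkip and Scaffold (Karimireddy et al., 2020), the local steps follow gradients shifted by a control variate $h$. Without convexity and smoothness, $h$ need not converge. We use it instead to forecast the average gradient $\bar g$ of the coming round. A wrong forecast costs the prox step a multiple of $\|\bar g-h\|^2$. But the local steps then descend by the same amount, and the two terms cancel. This cancellation takes the place of smoothness.

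**Borrowed ingredients.** Sampling a gradient at a random point of each step is the device of Zhang et al. (2020) and Cutkosky et al. (2023). Its link with momentum was developed by Zhang & Cutkosky (2024). Our prox step is optimistic follow-the-regularized-leader (Rakhlin & Sridharan, 2013), and Cutkosky et al. used optimism for smooth $f$. A quadratic coupling between an infeasible iterate and a feasible one appears, for convex $f$, in Thekumparampil et al. (2020).

### 2.2 GoldSkip applied to federated learning

On the consensus problem, each round of GoldSkip averages a single vector in $\mathbb R^d$.

> *For Lipschitz losses and arbitrarily heterogeneous clients, local steps reach client-wise Goldstein stationarity in $\Theta(\delta^{-1}\varepsilon^{-3/2})$ rounds. Without local steps, $\Omega(\delta^{-1}\varepsilon^{-2})$ rounds are necessary, whatever the momentum scheme or batch size.*

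### 2.3 Extensions

Section 6 treats the stronger requirement of Goldstein stationarity for the averaged loss. The same algorithm meets it in $\mathcal O(d^{1/4}\delta^{-1}\varepsilon^{-2})$ rounds.

---

**Algorithm 1: GoldSkip**

**Input:** $x_0\in\operatorname{dom}\psi$, parameters $\lambda,\rho>0$, and integers $M$ (epochs), $K$ (rounds per epoch) and $N$ (local steps per round).

Set $p=\frac1N$, $\tau=\frac{2}{\lambda K^2}$, $\alpha_k=\frac1{\lambda(K+k)}$, $x=y=x_0$ and $h=0$. Draw $T$ uniformly from $\{1,\dots,M\}$.

For epochs $t=1,\dots,T$:

1. Set $S=0$.
2. For rounds $k=1,\dots,K$:
   - **Prox step:** $z_k=\operatorname{prox}_{k\alpha_k\psi}\bigl(y-\alpha_k(S+h)\bigr)-y$.
   - **Local steps:** set $m_0=0$, and for $j=0,\dots,N-1$:
     - set $u_j=p\,(z_k/K-\tau m_j)$;
     - draw $\theta_j$ uniformly from $[0,1]$ and $b_j$ uniformly from the unit ball;
     - let $g_j$ be a stochastic gradient at $w_j+\rho b_j$, where $w_j=x+\theta_ju_j$;
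     - set $x\leftarrow x+u_j$ and $m_{j+1}=(1-p)m_j+p\,(g_j-h)$.
   - **Updates:** $h\leftarrow h+p\sum_{j<N}m_j$ and $S\leftarrow S+p\sum_{j<N}g_j$.
3. If $t=T$, return $\hat x=\operatorname{prox}_{K\alpha_K\psi}(y-\alpha_KS)$.
4. Set $y\leftarrow y+\frac1K\sum_kz_k$.

---

## 3 Theory

### 3.1 Assumptions

**Assumption 3.1.** $f$ is $G$-Lipschitz. At almost every $w$, the oracle returns a vector $g$, drawn with fresh randomness, such that $\mathbb E[g]=\nabla f(w)$ and $\mathbb E\|g\|^2\le G^2$.

**Assumption 3.2.** $\psi$ is proper, closed and convex, and $(f+\psi)(x_0)-\inf(f+\psi)\le\Delta$.

### 3.2 Descent along a segment

Let $f_\rho(x):=\mathbb E f(x+\rho b)$, with $b$ uniform in the unit ball. This function is continuously differentiable and $G$-Lipschitz. It satisfies $|f_\rho-f|\le G\rho$ and $\nabla f_\rho(w)=\mathbb E\nabla f(w+\rho b)\in\partial_\rho f(w)$.

The step $u_j$ is chosen before $\theta_j$. Hence, conditionally on the past,
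$$f_\rho(x+u_j)-f_\rho(x)=\mathbb E\langle g_j,u_j\rangle.\tag{3}$$
The main theorem uses no smoothness constant of $f_\rho$.

### 3.3 Two technical lemmas

Fix an epoch with anchor $y$. Let $x^k,h^k$ be the values of $x,h$ at the start of round $k$, and let $\bar g^k$ be the average of the $N$ gradients in that round. The updates preserve the identity
$$x^k=y+\frac1K\sum_{l<k}z_l-\tau h^k.\tag{4}$$
In the analysis we define $\hat x$ by line 3 in every epoch, and we measure the movement in the epoch by
$$Z:=\|\hat x-y\|^2+\frac1K\sum_{k=1}^K\|z_k\|^2.$$

The first lemma shows that the local steps profit from a wrong forecast.

**Lemma 3.3.** Under Assumptions 3.1 and 3.2, every round satisfies
$$\mathbb E\Bigl[f_\rho(x^{k+1})+\tfrac\tau2\|h^{k+1}\|^2\Bigr]\le\mathbb E\Bigl[f_\rho(x^k)+\tfrac\tau2\|h^k\|^2+\tfrac1K\langle\bar g^k,z_k\rangle-\tfrac\tau4\|\bar g^k-h^k\|^2\Bigr]+2p\tau G^2.$$

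The second shows that the prox steps lose no more than this profit.

**Lemma 3.4.** Let $y^+$ be the next anchor. Under Assumption 3.2, on every sample path,
$$\psi(y^+)-\psi(y)+\frac1K\sum_{k=1}^K\langle\bar g^k,z_k\rangle\le\frac\tau4\sum_{k=1}^K\|\bar g^k-h^k\|^2-\frac\lambda2Z.$$

### 3.4 Main theorem

**Theorem 3.5.** Under Assumptions 3.1 and 3.2, the output epoch of GoldSkip satisfies
$$\frac\lambda2\,\mathbb E[Z]\le\frac{\Delta+2G\rho+\tau G^2/2}{M}+\frac{4G^2}{\lambda KN}.$$

*Proof.* Run all $M$ epochs, and evaluate the Lyapunov function
$$\Phi:=f_\rho(x)+\frac\tau2\|h\|^2+\psi(y)$$
between epochs. Sum Lemma 3.3 over $k$ and add Lemma 3.4. The forecast errors cancel, which leaves
$$\mathbb E\Phi_{t+1}\le\mathbb E\Phi_t-\frac\lambda2\mathbb EZ_t+2Kp\tau G^2.$$
Initially, $\Phi_1\le(f+\psi)(x_0)+G\rho$. Between epochs, (4) gives $x=y-\tau h$, so
$$\Phi\ge f_\rho(y)+\psi(y)-\tau G\|h\|+\frac\tau2\|h\|^2\ge\inf(f+\psi)-G\rho-\frac{\tau G^2}2.$$
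Average over $t$ and use $2Kp\tau=4/(\lambda KN)$. ∎

### 3.5 How many prox evaluations are needed?

An epoch that moves by about $\delta$ decreases $\Phi$ by about $\lambda\delta^2$. With $\lambda=\varepsilon/\delta$, about $\Delta/(\delta\varepsilon)$ epochs therefore suffice. By (4), the local iterate strays from $\operatorname{dom}\psi$ by about $\tau G=2G/(\lambda K^2)$. To keep this below $\delta$, we need only $K\approx\sqrt{G/\varepsilon}$ rounds per epoch.

**Corollary 3.6.** Let Assumptions 3.1 and 3.2 hold, with $\varepsilon\le G$ and $\Delta\ge G\delta$. Choose
$$\lambda=\frac\varepsilon\delta,\quad\rho=\frac\delta4,\quad M=\Bigl\lceil\frac{1024\Delta}{\delta\varepsilon}\Bigr\rceil,\quad K=\Bigl\lceil4\sqrt{G/\varepsilon}\Bigr\rceil,\quad N=\bigl\lceil512(G/\varepsilon)^{3/2}\bigr\rceil.$$
Then $\hat x$ satisfies (2) with probability at least $3/4$. The method uses
$$\mathcal O\Bigl(\frac{G^2\Delta}{\delta\varepsilon^3}\Bigr)\text{ stochastic gradients}\qquad\text{and}\qquad\mathcal O\Bigl(\frac{\sqrt G\,\Delta}{\delta\varepsilon^{3/2}}\Bigr)\text{ prox evaluations.}$$
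If the method is rerun until $Z\le\delta^2/16$, then (2) holds in expectation and the expected costs have the same orders.

## 4 Application to Federated Learning

**Method description.** Apply Algorithm 1 to the consensus problem, using the inner product $\frac1n\sum_i\langle x_i,x_i'\rangle$ on $\mathbb R^{nd}$. Client $i$ stores its own $x_i,h_i,S_i$ and momentum, and draws its own perturbations from the unit ball of $\mathbb R^d$. The scalars $\theta_j$ come from a shared seed. The prox step and the output become
$$z_k=-\frac{\alpha_k}n\sum_{i=1}^n(S_i+h_i),\qquad\hat x=y-\frac{\alpha_K}n\sum_{i=1}^nS_i.$$
Everything else is local.

### 4.1 Convergence

The counterpart of (2) is *client-wise stationarity*:
$$\operatorname{dist}\Bigl(0,\ \frac1n\sum_{i=1}^n\partial_\delta f_i(x)\Bigr)\le\varepsilon.\tag{5}$$
Write $\bar f=\frac1n\sum_if_i$. If the $f_i$ are $L$-smooth, (5) gives $\|\nabla\bar f(x)\|\le\varepsilon+L\delta$, just as Goldstein stationarity of $\bar f$ does. If they are Clarke regular, limits of such points as $\delta,\varepsilon\to0$ are Clarke stationary for $\bar f$.

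**Corollary 4.1 (Federated learning).** Let every $f_i$ satisfy Assumption 3.1, and let $\bar f(x_0)-\inf\bar f\le\Delta$, $\Delta\ge G\delta$ and $\varepsilon\le G$. With the parameters of Corollary 3.6, the output satisfies (5) with probability at least $3/4$. The method uses $\mathcal O(\sqrt G\Delta/(\delta\varepsilon^{3/2}))$ communication rounds, with $\mathcal O((G/\varepsilon)^{3/2})$ local steps in each.

Neither $d$, nor $n$, nor any measure of similarity enters these bounds.

## 5 Lower Bounds

We give the algorithm exact oracles. A query to a function returns its value and its full Clarke subdifferential, and the prox may be called with any stepsize. The algorithm starts at $0$ and may be randomized. Its queries need not be bounded or lie in any span. A *batch* is a set of queries to $f$ that are all chosen before any of them is answered.

**Theorem 5.1.** There is an absolute constant $c>0$ with the following property. Let $\varepsilon\le cG$, $G\delta\le\Delta\le G^3\delta/\varepsilon^2$, $Q\ge2$ and $d\ge\operatorname{poly}(G/\varepsilon)\log Q$. Consider an algorithm that makes at most $Q$ oracle calls. Suppose that it finds a point satisfying (2) with probability at least $1/10$ whenever $f$ is $G$-Lipschitz and Assumption 3.2 holds. Then, in the worst case,

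1. it makes at least $c\sqrt G\Delta/(\delta\varepsilon^{3/2})$ prox evaluations;
2. it queries $f$ in at least $cG\Delta/(\delta\varepsilon^2)$ sequential batches.

For criterion (5) with two clients, the first bound applies to the number of communication rounds. The second applies to the number of rounds if each client queries only one batch per round.

The construction combines the alternating chain of Arjevani & Shamir (2015) with chains of blocks as in Carmon et al. (2021). It is hidden by flat regions and a random rotation, as in Woodworth & Srebro (2016). The additional difficulty is to keep $f$ Lipschitz while excluding stationary points, even though $f$ and $\psi$ may be differentiated at points $\delta$ apart. The $\varepsilon^{-2}$ in part 2 comes from the function of Nemirovski (1994). Liu (2026) proves a related parallel lower bound for weakly convex optimization.

**Usefulness of local steps.** Corollary 4.1 and Theorem 5.1 concern the same functions and the same criterion. Together they show that GoldSkip is round-optimal. They also show that every method without local steps is slower by a factor of order at least $\sqrt{G/\varepsilon}$, even if it has exact gradients and GoldSkip has only stochastic ones.

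## 6 Extensions

### 6.1 Stationarity of the averaged loss

In (5), different clients may use gradients from different points of the $\delta$-ball. It is therefore weaker in general than requiring a small element of $\partial_\delta\bar f(x)$. Communicating more often keeps the clients close enough to meet the stronger requirement.

**Corollary 6.1.** In Corollary 4.1, take instead $K=\lceil16d^{1/4}G/\varepsilon\rceil$ and $N=\lceil2048G^2/(\varepsilon^2K)\rceil$. Then $\operatorname{dist}(0,\partial_\delta\bar f(\hat x))\le\varepsilon$ with probability at least $3/4$, after $\mathcal O(d^{1/4}G\Delta/(\delta\varepsilon^2))$ rounds. If $d\le(G/\varepsilon)^4$, each client still uses $\mathcal O(G^2\Delta/(\delta\varepsilon^3))$ gradients.

**Limitations.** We do not claim that Corollary 6.1 is optimal, and our separation between local and non-local methods is proved only for (2) and (5). Part 2 of Theorem 5.1 may not be tight. The number of gradients per client does not decrease with $n$. We have not tested the method experimentally.

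# Appendix

## A Basic Facts

By (4), the point $w_j$ in round $k$ can be written as $w_j=\tilde y_j-\tau H_j$, where
$$\tilde y_j:=y+\frac1K\Bigl(\sum_{l<k}z_l+p(j+\theta_j)z_k\Bigr),\qquad H_j:=h+p\sum_{l<j}m_l+p\theta_jm_j.$$
The Cauchy–Schwarz inequality gives $\|\tilde y_j-y\|^2\le Z$.

**Lemma A.1.** The vectors $h$, $h+m_j$ and $H_j$ have second moments at most $G^2$. Moreover, $\mathbb P(\|H_j\|>2G)\le p$.

*Proof.* We have $h+m_{j+1}=(1-p)(h+m_j)+pg_j$. Both $H_j$ and the next control variate are convex combinations of $h$ and the vectors $h+m_l$.

By induction from $h=0$, each vector in the statement is a combination $\sum_lc_lg_l$ of earlier gradients, with $0\le c_l\le p$ and $\sum_lc_l\le1$. The coefficients are deterministic, except that those of $H_j$ depend on $\theta_j$, which is independent of the earlier gradients. The first claim follows from Jensen's inequality.

For the second claim, note that $\|\sum_lc_l\nabla f_\rho(w_l)\|\le G$. The remainder $\sum_lc_l(g_l-\nabla f_\rho(w_l))$ is a sum of martingale differences, with second moment at most $G^2\mathbb E\sum_lc_l^2\le pG^2$. Now apply Markov's inequality. ∎

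Since the prox is nonexpansive, all iterates have finite second moments. Lemma 3.4 and an affine minorant of $\psi$ then show that $\psi(y)$ is integrable. Thus all expectations in the analysis are finite.

## B Analysis of GoldSkip

### B.1 Proof of Lemma 3.3

Write $h=h^k$, $\bar g=\bar g^k$ and $\bar m=p\sum_{j<N}m_j$.

**STEP 1 (Change of the potential).** By (3) and $h^{k+1}=h+\bar m$, the expected change of $f_\rho(x)+\frac\tau2\|h\|^2$ over the round is
$$\mathbb E\Bigl[\tfrac1K\langle\bar g,z_k\rangle-\tau W\Bigr],\qquad W:=p\sum_{j<N}\langle g_j-h,m_j\rangle-\tfrac12\|\bar m\|^2.$$

**STEP 2 (The momentum recursion).** We have $m_{j+1}-m_j=p(g_j-h-m_j)$ and $m_0=0$. Summing over $j$ gives
$$m_N+\bar m=\bar g-h.$$
Expanding $\|m_{j+1}\|^2$ and summing gives
$$p\sum_{j<N}\langle g_j-h,m_j\rangle=\tfrac12\|m_N\|^2+p\sum_{j<N}\|m_j\|^2-V,\qquad V:=\frac{p^2}2\sum_{j<N}\|g_j-h-m_j\|^2.$$

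**STEP 3 (Combining).** Since $p\sum_j\|m_j\|^2\ge\|\bar m\|^2$,
$$W\ge\tfrac12\|m_N\|^2+\tfrac12\|\bar m\|^2-V\ge\tfrac14\|\bar g-h\|^2-V.$$
Lemma A.1 gives $\mathbb E\|g_j-(h+m_j)\|^2\le4G^2$, so $\mathbb EV\le2pG^2$. ∎

### B.2 Proof of Lemma 3.4

Define
$$\Psi(z):=\psi(y+z)-\psi(y)+\tfrac\lambda2\|z\|^2,\qquad\mathcal R_k(z):=\sum_{l\le k}\bigl(\langle\bar g^l,z\rangle+\Psi(z)\bigr)+\tfrac{\lambda K}2\|z\|^2.$$

**STEP 1 (One round).** By the definition of the prox, $z_k$ minimizes $\mathcal R_{k-1}+\langle h^k,\cdot\rangle+\Psi$. This function is $\lambda K$-strongly convex, and adding $\langle\bar g^k-h^k,\cdot\rangle$ to it gives $\mathcal R_k$. Hence
$$\min\mathcal R_k\ge\mathcal R_k(z_k)-\frac{\|\bar g^k-h^k\|^2}{2\lambda K}\ge\min\mathcal R_{k-1}+\langle\bar g^k,z_k\rangle+\Psi(z_k)-\frac{\|\bar g^k-h^k\|^2}{2\lambda K}.$$

**STEP 2 (The end points).** Clearly $\min\mathcal R_0=0$. The function $\mathcal R_K/K$ is $2\lambda$-strongly convex, vanishes at $0$, and is minimized at $\hat x-y$. Therefore $\min\mathcal R_K/K\le-\lambda\|\hat x-y\|^2$.

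**STEP 3 (Summation).** Sum Step 1, divide by $K$, and use $1/(2\lambda K^2)=\tau/4$:
$$\frac1K\sum_k\bigl(\langle\bar g^k,z_k\rangle+\Psi(z_k)\bigr)\le\frac\tau4\sum_k\|\bar g^k-h^k\|^2-\lambda\|\hat x-y\|^2.$$
The lemma follows because $\psi(y^+)\le\frac1K\sum_k\psi(y+z_k)$ by convexity. ∎

### B.3 Proof of Corollary 3.6

The parameters satisfy $\tau\le\delta/(8G)$ and $KN\ge2048G^2/\varepsilon^2$.

**STEP 1 (The output epoch moves little).** By Theorem 3.5,
$$\mathbb EZ\le\frac{2\delta}\varepsilon\Bigl(\frac{2\Delta}M+\frac{4G^2\delta}{\varepsilon KN}\Bigr)\le\frac{\delta^2}{128}.$$
So the event $\mathcal E=\{Z\le\delta^2/16\}$ has probability at least $7/8$.

**STEP 2 (Its gradients form a certificate).** Call a local step *good* if $\|H_j\|\le2G$. On $\mathcal E$, every good step satisfies
$$\|w_j-\hat x\|\le\tau\|H_j\|+\|\tilde y_j-y\|+\|y-\hat x\|\le3\delta/4,$$
and hence $\nabla f_\rho(w_j)\in\partial_\delta f(\hat x)$. Let $\operatorname{avg}$ denote the mean over the $KN$ steps of the epoch, and put
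$$e:=\bigl\|\operatorname{avg}(g_j-\nabla f_\rho(w_j))\bigr\|+2G\operatorname{avg}\mathbf 1\{\|H_j\|>2G\}.$$
For the steps that are not good, replace $\nabla f_\rho(w_j)$ by any element of $\partial f(\hat x)$. This shows that $\operatorname{dist}(S/K,\partial_\delta f(\hat x))\le e$ on $\mathcal E$. Orthogonality of martingale differences and Lemma A.1 give
$$\mathbb Ee\le\frac G{\sqrt{KN}}+\frac{2G}N\le\frac\varepsilon{45}+\frac\varepsilon{256}\le\frac\varepsilon{16}.$$

**STEP 3 (Conclusion).** The optimality condition of the last prox is $-S/K-2\lambda(\hat x-y)\in\partial\psi(\hat x)$. On $\mathcal E$ we have $2\lambda\|\hat x-y\|\le\varepsilon/2$, so the left side of (2) is at most $\varepsilon/2+e$.

Since $\mathbb P(e>\varepsilon/2)\le1/8$, the first claim follows. The claim about reruns follows from $\mathbb E[e\mid\mathcal E]\le\varepsilon/14$. One run uses at most $MKN$ gradients and $MK+1$ prox evaluations. ∎

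### B.4 Proofs of Corollaries 4.1 and 6.1

In the scaled inner product, the function $\frac1n\sum_i(f_i)_\rho(x_i)$ is $G$-Lipschitz, lies within $G\rho$ of $\frac1n\sum_if_i(x_i)$, and satisfies (3). Theorem 3.5 uses no other property of $f_\rho$, so it applies. Lemma A.1 holds for each client. The vectors $y,\tilde y_j,z_k,\hat x$ are common to all clients, and $\frac1n\sum_iS_i/K=-2\lambda(\hat x-y)$.

For Corollary 4.1, apply Step 2 of B.3 to each client, which gives errors $e_i$. Then use Step 3 with $e=\frac1n\sum_ie_i$.

For Corollary 6.1, Step 1 is unchanged. On $\mathcal E$ we have $\|\tilde y_j-\hat x\|\le\delta/2$, so $\nabla\bar f_\rho(\tilde y_j)\in\partial_\delta\bar f(\hat x)$ for every step. The ball average of a $G$-Lipschitz function has a $\sqrt dG/\rho$-Lipschitz gradient (see Duchi et al., 2012; the estimate does not use convexity). Hence $e:=\|\frac1n\sum_iS_i/K-\operatorname{avg}\nabla\bar f_\rho(\tilde y_j)\|$ satisfies
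$$\mathbb Ee\le\frac G{\sqrt{KN}}+\frac{\sqrt dG}\rho\,\tau G\le\frac\varepsilon{45}+\frac{8\sqrt dG^2}{\varepsilon K^2}\le\frac\varepsilon{16}.$$
Step 3 completes the proof. ∎

## C Proof of Theorem 5.1

We first take $\delta=1$ and $\varepsilon=1/2$, and rescale at the end. Fix an even integer $q\ge2$ and an integer $1\le R\le q^4$. Set
$$\zeta=q^{-5},\quad D=\sqrt R,\quad A=230q^2,\quad\Gamma=1000q^2,\quad\Lambda=8\Gamma.$$
We write $[t]_a^b$ for $t$ clipped to $[a,b]$, and $\mathcal N_P$ for the normal cone of a convex set $P$.

### C.1 The construction

A vector $x\in\mathbb R^E$ consists of $R$ consecutive *stages* $x^{(1)},\dots,x^{(R)}$. The last coordinate of stage $i$ is called $s_i$. We define a polytope $P$, a vector of violations $v(x)$ and a function $\phi$ of one stage. The constraints of $P$ always include $-1\le s_i\le D+50$.

**Type I (for part 1).** A stage has $q^2$ consecutive *cells*. Cell $j$ has coordinates $\xi_{j,1},\dots,\xi_{j,q},\eta_j$, so the last coordinate of the stage is $s=\eta_{q^2}$. Put $\xi_{j,q+1}:=\eta_j/\sqrt q$. For $1\le t\le q$, *link* $t$ is the inequality $\xi_{j,t}\le\xi_{j,t+1}+\zeta$.

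- The polytope $P$ imposes the even links, the bounds $-1\le\sqrt q\,\xi_{j,t}\le200q$ for $t\le q$, and the bounds $-1\le\eta_j\le50$ for $j<q^2$.
- The vector $v(x)$ lists the violations $(\xi_{j,t}-\xi_{j,t+1}-\zeta)_+$ of the odd links in all stages.
- The stage function is
$$\phi=-\sum_{j=1}^{q^2}d_j-\sum_{j<q^2}[\eta_j-1]_0^{39},$$
where $d_1=\sqrt q\,\xi_{1,1}$, and $d_j=\min\{\sqrt q\,\xi_{j,1},\ 5q(\eta_{j-1}-1)_+-1\}$ for $j\ge2$.

Let $v_j$ be the part of $v$ that belongs to cell $j$ of a given stage. Adding up the links gives, for $x\in P$,
$$\sqrt q\,\xi_{j,t}\le\eta_j+1+q\|v_j(x)\|.\tag{6}$$

**Type II (for part 2).** A stage has coordinates $\xi_1,\dots,\xi_{q^4},s$. Put $\xi_{q^4+1}:=s/q^2$. The polytope imposes $-1\le\xi_t\le50$ for $t\le q^4$. We set $v=0$ and
$$\phi=-q^2\min_{1\le t\le q^4+1}(\xi_t+t\zeta).$$

In both types, $\phi$ is $7q^2$-Lipschitz and nonincreasing in every coordinate. The function $\|v(\cdot)\|$ is convex and $\sqrt2$-Lipschitz.

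**Joining the stages.** For $\theta\in[0,1]$, let $I(x,\theta):=1+\max\{i:s_i>20+\theta D\}$, with $\max\varnothing=0$. With the convention $\phi(x^{(R+1)})=0$, define
$$F_0(x):=\int_0^1\bigl[\phi(x^{(I(x,\theta))})\bigr]_{-A}^A\,d\theta-\Bigl(\frac{2A}D+1\Bigr)\sum_{i=1}^R[s_i-1]_0^{D+39},\qquad F:=F_0+\Gamma\|v\|.$$

Changing $s_i$ by $t$ changes $I(x,\cdot)$ on a set of measure at most $|t|/D$. Through $I$, this changes the integral by at most $2A|t|/D$. Since $D=\sqrt R\le q^2$, the Lipschitz constant of $F_0$ is at most $7q^2+2A+(2A+q^2)\le\Gamma$. Thus $F$ is $3\Gamma$-Lipschitz, and
$$F(0)-\inf F\le2A+40R(2A+D)\le19000Rq^2.\tag{7}$$

### C.2 Unfinished points are not stationary

**Lemma C.1.** Let $x\in P$ with $s_R\le7$. There is $u\ne0$ such that $\langle g+\nu,u\rangle\le-\|u\|/\sqrt2$ whenever

- $g\in\partial F(w)$ for some $w$ with $\|w-x\|\le5$, and
- $\nu\in\mathcal N_P(w')$ for some $w'\in P$ with $\|w'-x\|\le1$, and $\|\nu\|\le9\Gamma$.

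*Proof.* **Case 1: $\|v(x)\|\ge100$.** This occurs only in type I. In every cell, set $\xi'_{j,q+1}=\xi_{j,q+1}$ and $\xi'_{j,t}=\min\{\xi_{j,t},\xi'_{j,t+1}+\zeta\}$ for $t=q,\dots,1$.

The resulting point $x'$ lies in $P$ and has $v(x')=0$. Backward induction shows that $\xi_{j,t}-\xi'_{j,t}$ is nonnegative and at most the sum of the violations in the cell, which is at most $\sqrt q\|v_j(x)\|$. Take $u=x'-x$. Then $\|u\|\le q\|v(x)\|$.

The direction $u$ changes no $\eta_j$, and so it does not change $I$. Hence $F_0$ increases along $u$ at rate at most the largest value of $\sum_jq\|v_j(x)\|$ over the stages. This is at most $q^2\|v(x)\|$.

By convexity, every subgradient $g'$ of $\|v\|$ at $w$ satisfies
$$\langle g',u\rangle=\langle g',x'-w\rangle+\langle g',w-x\rangle\le-\|v(x)\|+10\sqrt2.$$
Also, $\langle\nu,u\rangle\le\langle\nu,w'-x\rangle\le9\Gamma$. Altogether,
$$\langle g+\nu,u\rangle\le-\Gamma\bigl(0.999\|v(x)\|-24\bigr)\le-\frac\Gamma2\|v(x)\|\le-\|u\|.$$

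In each remaining case we give a direction $u$ with $\|u\|\le\sqrt2$ that is feasible for $P$ at every $w'$, and along which $F$ decreases at rate at least $1$ near every $w$. This suffices.

**Case 2: some $s_i$ lies in $(7,D+30)$.** Let $u$ be the coordinate vector of $s_i$. It is feasible and does not change $v$. The second term of $F_0$ decreases at rate $2A/D+1$, while the integral increases at rate at most $2A/D$.

**Case 3: neither holds.** Then $I$ takes a single value $i$, for all $\theta$, on a neighborhood of the radius-5 ball around $x$. We have $i\le R$ and $s_i\le7$. From now on, all coordinates refer to stage $i$.

In type I, (6) gives $-1\le d_j\le51+q\|v_j(x)\|$, so $|\phi(x^{(i)})|\le190q^2$. In type II, $|\phi(x^{(i)})|\le8q^2$. Hence $|\phi|\le225q^2<A$ on the ball, and the integral equals $\phi$ there. The second term of $F_0$ is nonincreasing in all coordinates.

*Type I.* Let $j$ be the first cell with $\eta_j<30$.

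If $\eta_j>7$, then $j<q^2$. We take for $u$ the coordinate vector of $\eta_j$, along which $-[\eta_j-1]_0^{39}$ decreases at rate $1$.

If $\eta_j\le7$, let $u$ raise $\eta_j$ at rate $1$ and each of $\xi_{j,1},\dots,\xi_{j,q}$ at rate $1/\sqrt q$. This leaves every link unchanged. By (6), throughout the ball,
$$\sqrt q\,\xi_{j,t}\le8+100q+5\sqrt q\le113q,$$
so $u$ is feasible. For $j\ge2$, the second argument of the minimum in $d_j$ is at least $120q-1$ on the ball. Thus $d_j=\sqrt q\,\xi_{j,1}$ there, and it increases at rate $1$. No other term of $\phi$ increases.

*Type II.* Let $u$ raise $s$ at rate $1$, and raise each $\xi_t$ with $t\le q^4$ and $\xi_t<30$ at rate $q^{-2}$. This direction is feasible. On the ball, the minimum in $\phi$ is at most $13$, so coordinates with $\xi_t\ge30$ at $x$ never attain it. Hence $\phi$ decreases at rate $1$. ∎

### C.3 Embedding

Let $U\in\mathbb R^{d\times E}$ have orthonormal columns $U_1,\dots,U_E$. Put $r=\max_{x\in P}\|x\|$ and $B=20\Lambda r$. Let $\Pi$ be the projection onto the centered ball of radius $B+6$. Define
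$$f(x):=F(U^\top\Pi x),\qquad\psi(x):=\Lambda\operatorname{dist}(x,\Omega),\qquad\Omega:=\{x:U^\top x\in P,\ \|x\|\le B\}.$$

**Lemma C.2.** If $\langle U_E,\Pi x\rangle\le1$, then $\operatorname{dist}(0,\partial_1f(x)+\partial_1\psi(x))>1/2$.

*Proof.* Write $w^\circ$ for the projection of a point $w$ onto $\Omega$, and let $a=\|x-x^\circ\|$.

Suppose first that $a\ge4$. For $\|w-x\|\le1$ and $\sigma\in\partial\psi(w)$, convexity gives $\langle\sigma,x^\circ-x\rangle\le-\Lambda(a-2)\le-\Lambda a/2$. Since $f$ is $3\Gamma$-Lipschitz, every element of $\partial_1f(x)+\partial_1\psi(x)$ has norm at least $\Gamma$.

Suppose now that $a<4$. Then $\Pi$ is the identity near the unit ball around $x$. The point $X=U^\top x^\circ$ lies in $P$ and has $s_R\le5$. Let $u$ be its direction from Lemma C.1, normalized to unit length. For $\|w-x\|\le1$, we have $\|U^\top w-X\|\le5$ and $\|U^\top w^\circ-X\|\le1$.

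Every $\sigma\in\partial\psi(w)$ has norm at most $\Lambda$ and lies in $\mathcal N_\Omega(w^\circ)$. Since $0$ is interior to $P$, we can write $\sigma=U\nu+tw^\circ$ with $\nu\in\mathcal N_P(U^\top w^\circ)$ and $t\ge0$. Here $t=0$ unless $\|w^\circ\|=B$.

Taking the component orthogonal to the range of $U$ gives $t(B-r)\le\Lambda$. Hence $\|U^\top\sigma-\nu\|\le tr\le0.1$, and in particular $\|\nu\|\le9\Gamma$. By Lemma C.1 and convexity, every element of $\partial_1f(x)+\partial_1\psi(x)$ has inner product at most $-1/\sqrt2+0.1<-1/2$ with $Uu$. ∎

### C.4 Coordinates are revealed slowly

Let $O_\ell:=\{x\in\mathbb R^E:|x_t|<\zeta/2\text{ for all }t>\ell\}$.

In type I, let $\ell_1<\dots<\ell_J$ be the positions of the coordinates $\xi_{j,t}$ with even $t$. Then $J=Rq^3/2$ and $E=\ell_J+1$. The construction has the following properties.

- **Type I, the function.** On $O_{\ell_a}$, $F$ depends only on the first $\ell_a$ coordinates. Indeed, later stages are never selected by $I$, later cells have $d_j=-1$, and the later clipped terms and odd violations vanish.
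- **Type I, the polytope.** On $O_{\ell_a+1}$, every constraint of $P$ that involves a coordinate beyond $\ell_a+1$ is strictly satisfied.
- **Type II.** On $O_{a-1}$, $F$ depends only on the first $a$ coordinates, because of the offsets $t\zeta$. On $O_a$, every constraint that involves a coordinate beyond $a$ is strictly satisfied.

Divide the algorithm's execution into *phases*. In type I, a phase is any adaptive sequence of queries to $f$, followed by any adaptive sequence of queries or prox calls to $\psi$. In type II, the queries to $f$ in a phase must form one batch.

Suppose that there are at most $J-1$ phases in type I, or at most $E-1$ phases in type II. Draw $U$ uniformly at random, fix the algorithm's random seed, and simulate phase $a$ as follows.

**Queries to $f$.** Answer a query $w$ using the function obtained from $F$ by setting to zero the coordinates beyond $\ell_a$ (type I) or beyond $a$ (type II). Check that $U^\top\Pi w$ lies in $O_{\ell_a}$ or $O_{a-1}$, respectively.

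**Calls to $\psi$.** Let $\ell=\ell_a+1$ (type I) or $\ell=a$ (type II). Answer using the set $\Omega_\ell$ obtained from $\Omega$ by deleting the constraints of $P$ that involve coordinates beyond $\ell$. Check that the projection $w'$ of the query onto $\Omega_\ell$ has $U^\top w'\in O_\ell$.

**Output.** Check that $|\langle U_E,\Pi\hat x\rangle|<\zeta/2$.

If all checks pass, then all simulated answers are correct. For $f$, this follows from the properties above. For $\psi$, the projections onto $\Omega_\ell$ and $\Omega$ agree at the query. This projection determines the value of $\psi$ and its prox for every stepsize. The subdifferentials also agree, since the two sets coincide near $w'$. By Lemma C.2, the output is then not stationary.

Each check concerns a point of norm at most $B+6$. This point is determined by some initial columns of $U$ and is tested only against later columns. Conditionally on the initial columns, each later column is uniform on the unit sphere of a subspace of dimension at least $d-E$. By spherical concentration, some check fails with probability at most
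$$2(Q+1)E\exp\Bigl(-\frac{(d-E)\zeta^2}{8(B+6)^2}\Bigr).$$
This is at most $1/20$ once $d\ge\operatorname{poly}(q)\log Q$. Averaging over the seed, we find a fixed $U$ on which the algorithm succeeds with probability at most $1/20$.

### C.5 Conclusion

We have shown that success requires at least $Rq^3/2$ phases in type I, and at least $Rq^4$ phases in type II.

An algorithm with $P_0$ prox calls has at most $P_0+1$ phases of type I. An algorithm with $P_0$ batches has at most $P_0+1$ phases of type II.

For the federated statements, give the two clients $f_1=2f$ and $f_2=2\psi$. Then the set in (5) is $\partial_1f(x)+\partial_1\psi(x)$, which Lemma C.2 covers. The work of both clients between two communications fits into one phase.

Finally, let $C_0=20000$. The functions $2f$ and $2\psi$ are $C_0q^2$-Lipschitz. By (7), and since $\psi\ge0=\psi(0)$, the initial gap of $f+\psi$ is at most $C_0Rq^2$.

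Replace $f$ and $\psi$ by $2\varepsilon\delta f(\cdot/\delta)$ and $2\varepsilon\delta\psi(\cdot/\delta)$. This turns $(1,1/2)$-stationarity into $(\delta,\varepsilon)$-stationarity. Let $q$ be the largest even integer with $2\varepsilon C_0q^2\le G$, and let $R=\min\{\lfloor\Delta/(G\delta)\rfloor,q^4\}$. The rescaled functions are $G$-Lipschitz, and the initial gap is at most $\Delta$.

Under the hypotheses of the theorem, $q^2=\Theta(G/\varepsilon)$ and $R=\Theta(\Delta/(G\delta))$. Therefore
$$Rq^3=\Theta\Bigl(\frac{\sqrt G\,\Delta}{\delta\varepsilon^{3/2}}\Bigr)\qquad\text{and}\qquad Rq^4=\Theta\Bigl(\frac{G\Delta}{\delta\varepsilon^2}\Bigr),$$
which proves both parts. ∎
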